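# Static (Semi-)Commutativity Admits Minimal Parameterized Reductions without Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A commutativity-based *reduction* of a concurrent program can be easier to prove correct than the program itself. Farzan, Klumpp and Podelski showed that reductions of all instances of a parameterized program can be represented by one instrumented program with ordered thread IDs. Their instrumentation keeps a sleep flag in each thread and updates all flags by a broadcast at every step. It is minimal for symmetric commutativity, but not for semi-commutativity.

We strengthen this result for *static* (state-independent) relations, again with ordered thread IDs. For symmetric commutativity, a minimal reduction needs no broadcast and no additional thread-local state: one global ID register and finitely many global bits suffice. For $n$ threads, the memory drops from $n$ bits to $\log_2 n+O(1)$ bits. For semi-commutativity, we give a minimal instrumentation without broadcast. It uses integer variables whose number is independent of $n$, though factorial in the size of the template. Worst-case lower bounds show that $\Theta(n)$ and $2^{\Theta(n)}$ automaton states, respectively, are optimal.

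For symmetric commutativity, we also give a variant with more registers whose reachable control configurations are described exactly by an Ashcroft invariant of width 1. Finally, register automata over ordered IDs can select one trace from every equivalence class, but in general they cannot select the lexicographically least one.

## 1 Introduction

Many interleavings of a concurrent program differ only in the order of commuting statements. A *reduction* keeps enough interleavings to represent all others, so a correctness proof for the reduction suffices. The reduction is *minimal* if no further interleaving can be removed.

For *parameterized programs*, in which unboundedly many threads run the same template, one needs a finite description of infinitely many reductions. Farzan, Klumpp and Podelski [FKP24] gave such a description. They transform a program $\mathcal P$ into a parameterized program $\mathcal P_{\mathit{sleep}}$ whose feasible traces form a minimal reduction of those of $\mathcal P$, for every number of threads. The transformation preserves correctness, and every safe Ashcroft invariant of $\mathcal P$ remains valid.

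This result has three limitations.

1. Every step updates the sleep flags of all other threads through a *synchronous statement*, that is, a broadcast. An ordinary shared-memory program is thus translated into a richer model.
2. Minimality assumes a restricted form of branching, and it is lost for semi-commutativity [FKP24, §7].
3. For some programs, no Ashcroft invariant describes the reachable configurations of $\mathcal P_{\mathit{sleep}}$. Moreover, invariants of width 1 never profit from the instrumentation [FKP24, §6.3].

We ask whether these limitations belong to parameterized reductions or only to sleep sets. For static commutativity relations, we show that each of them can be removed.

Our first technical contribution is a choice of representatives that requires no memory about individual threads. We cut a trace into rounds, opening a new round only when two statements conflict, and sort each round by thread ID. To recognize such traces, it suffices to know the last thread that moved and the sets of statements in the last two rounds.

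Our second technical contribution concerns semi-commutativity, where entire equivalence classes can be redundant. Detecting them requires reasoning about the causal successors of unboundedly many events. We show that these events can be merged into boundedly many groups, each represented by a counter.

Write $\Sigma$ for the set of statements of the template. Asymptotic bounds are in the number $n$ of threads, for a fixed template. The paper makes the following contributions.

- For every static symmetric relation, we give a minimal instrumentation with one global ID register and finite global state. It has no synchronous statements and needs no assumption on branching (Theorem 4.4).
- For every static semi-commutativity relation, we give a minimal instrumentation without synchronous statements, using local and global integers (Theorem 5.5). The same technique restores minimality for all pairwise preference orders of [FKP24], under their branching assumption and with their synchronous statements (Corollary 5.6).
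- For static symmetric relations, we give a minimal instrumentation with $6|\Sigma|$ ID registers whose reachable control configurations are exactly the models of an Ashcroft invariant of width 1 (Theorem 6.2).
- We prove matching worst-case lower bounds for the first two results. We also answer, for register automata, the question of [FKP24] whether lexicographical representatives remain regular over infinite alphabets (Section 7).

We do not treat contextual commutativity. Our broadcast-free constructions also choose their own representatives rather than taking a preference order as input. Theorem 7.2 shows that giving up lexicographical representatives is necessary for logarithmic memory.

## 2 Motivating Examples

Let each thread execute a statement $a$, which writes a local value to a shared variable, followed by a purely local statement $c$. When smaller thread IDs are preferred, sleep sets select the trace
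$$(a{:}3)(a{:}2)(a{:}1)(c{:}1)(c{:}2)(c{:}3).$$
A thread may execute $c$ only if no larger thread has moved since its own $a$. Enforcing this rule takes $n-1$ bits (Theorem 7.2). We select the equivalent trace
$$(a{:}3)(c{:}3)\ \mid\ (a{:}2)(c{:}2)\ \mid\ (a{:}1)(c{:}1),$$
where bars separate rounds. Now only the last thread that moved may execute $c$. In this example a different lexicographical order would do as well, but there are programs for which every such order is expensive.

Next, let $a$ be `assume x>0; x:=x-1` and let $b$ be `x:=x+1`. It is sound to move $b$ to the left of an $a$ of another thread, but not conversely. Suppose threads $1,\dots,k$ execute $a$ once and threads $k+1,\dots,2k$ execute $b$ once. List the $b$'s in increasing order, distribute the $a$'s over the $k+1$ gaps, and sort each gap. None of these $(k+1)^k$ traces can be rewritten into a lexicographically smaller one, so the lexicographical reduction for the thread order keeps them all. A minimal reduction keeps a single trace, in which all $b$'s come first.

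## 3 Parameterized Programs and Their Reductions

We use the model of [FKP24]. A program $\mathcal P$ is given by a finite control flow graph with initial location $\ell_{\mathrm{init}}$, over global and thread-local variables. We call its edges *statements* and write $\Sigma$ for the set of them. Let $[n]=\{1,\dots,n\}$.

*Traces.* A trace is a word over $\Sigma_n=\Sigma\times[n]$, whose letters are written $a{:}i$. The language $\mathcal P(n)$ contains the traces in which every thread follows a path from $\ell_{\mathrm{init}}$. A trace $\tau$ denotes a relation $[\![\tau]\!]$ between valuations. We write $F(n)\subseteq\mathcal P(n)$ for the set of *feasible* traces, those that have an execution.

*Correctness and proofs.* A specification consists of a precondition and assertions at locations. The program is *correct* if no execution from the precondition violates an assertion, for any $n$. An *Ashcroft invariant of width $k$* is an inductive invariant of all instances, of the form "for all distinct threads $i_1,\dots,i_k$, the formula $\varphi$ holds". Here $\varphi$ is quantifier-free and refers to the globals and to the locations and locals of these threads. The invariant is *safe* if it implies the assertions.

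*Commutativity.* Fix a relation $\curvearrowright$ on $\Sigma$ such that $a\curvearrowright b$ implies $[\![(a{:}i)(b{:}j)]\!]\subseteq[\![(b{:}j)(a{:}i)]\!]$ for $i\ne j$. We call it a *static semi-commutativity relation*.

- Statements $a,b$ *commute* if $a\curvearrowright b$ and $b\curvearrowright a$.
- Otherwise they *conflict*, written $a\#b$. A statement may conflict with itself.
- We write $a\rightsquigarrow b$ if $a\curvearrowright b$ but not $b\curvearrowright a$. This implies $a\#b$ and $a\neq b$.

A *swap* replaces a factor $(a{:}i)(b{:}j)$, where $i\ne j$ and $a\curvearrowright b$, by $(b{:}j)(a{:}i)$. It is *one-way* if $a\rightsquigarrow b$. A trace is *covered* by every trace obtained from it by swaps. It is *equivalent* to those obtained without one-way swaps.

A *reduction* of $L$ is a subset that contains a covering trace for each trace of $L$. It is *minimal* if no proper subset is a reduction. Both $\mathcal P(n)$ and $F(n)$ are closed under swaps.

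*Causality.* The *events* of $\tau$ are its positions $1,\dots,|\tau|$. Event $e$ has a statement $\mathrm{st}(e)$ and a thread $\mathrm{th}(e)$. Two letters or events are *dependent* if they have the same thread or conflicting statements. A *link* $e\to f$ is a dependent pair with $e<f$. The *causal order* $\prec$ is the transitive closure of the links.

We use the standard fact that the traces equivalent to $\tau$ are exactly the linearizations of $\prec$ [DR95]. Equivalent traces have the same links when we identify the $k$-th events of each thread.

**Definition 3.1 (Maximal Trace).** A *defect* is a pair of events $e\prec f$ of different threads such that $\mathrm{st}(e)\rightsquigarrow\mathrm{st}(f)$ and no event $g$ satisfies $e\prec g\prec f$. A trace without defects is *maximal*.

Maximality is invariant under equivalence. If $\curvearrowright$ is symmetric, every trace is maximal.

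**Lemma 3.2.** *Let $L$ be closed under swaps. The minimal reductions of $L$ are the sets that consist of exactly one trace from each equivalence class of maximal traces in $L$.*

*Proof.* Events $e\prec f$ are adjacent in some linearization iff no event lies causally between them. So a trace has a defect iff some equivalent trace admits a one-way swap. In particular, a maximal trace is covered only by equivalent traces.

Count the pairs $e<f$ of different threads with $\mathrm{st}(e)\rightsquigarrow\mathrm{st}(f)$. A one-way swap decreases this number, and other swaps preserve it. Hence every trace is covered by a maximal one. It follows that a subset of $L$ is a reduction iff it meets every class of maximal traces in $L$. ∎

*Instrumentations.* As in [FKP24], threads have distinct, ordered, read-only IDs. IDs are only copied and compared, so we take the ID of thread $i$ to be $i$. A *register* is a global variable ranging over $\{0,\dots,n\}$, where $0$ means "no thread".

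An *instrumentation* $M$ adds fresh variables with fixed initial values. It also prefixes each statement, atomically, with deterministic code that accesses only IDs and fresh variables and that may block. We call the resulting program $\mathcal P_M$. Without synchronous statements, the added code accesses no local variable of another thread.

Let $L_n(M)\subseteq\Sigma_n^*$ be the set of traces on which the added code does not block. The feasible traces of $\mathcal P_M(n)$ correspond to $F(n)\cap L_n(M)$. We call $M$ *minimal* if this set is a minimal reduction of $F(n)$ for every $n$.

The other two guarantees of [FKP24] follow from minimality, so they hold for all minimal instrumentations below.

**Proposition 3.3 (Soundness and Conservative Extension).** *Let $M$ be minimal. Then $\mathcal P_M$ is correct iff $\mathcal P$ is correct. Every safe Ashcroft invariant of $\mathcal P$ is a safe Ashcroft invariant of $\mathcal P_M$.*

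*Proof.* Erasing the fresh variables turns each step of $\mathcal P_M$ into a step of $\mathcal P$. This proves the second claim and one direction of the first. Conversely, the trace of a violating execution of $\mathcal P$ is covered by a trace in $L_n(M)$. That trace has an execution with the same first and last configuration, and the added code does not block it. ∎

To measure memory, we say that a finite automaton over $\Sigma_n$ *selects* the set of traces in $\mathcal P(n)$ that it accepts. The automaton is thus not charged for checking control flow.

## 4 Reductions with a Single Register

### 4.1 A Family of Normal Forms

**Definition 4.1 (Levels).** A *delay relation* is a set $Z$ of ordered pairs of dependent letters that contains $(a{:}i,\,b{:}j)$ whenever $a\#b$ and $i>j$. A link has weight $1$ if its pair of letters is in $Z$, and weight $0$ otherwise. The *level* of an event $f$ is
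$$\mathrm{lev}(f)=\max\bigl(\{1\}\cup\{\mathrm{lev}(e)+\mathrm{weight}(e\to f)\mid e\to f\}\bigr).$$
A trace is *$Z$-normal* if the keys $(\mathrm{lev}(e),\mathrm{th}(e))$ are lexicographically non-decreasing along it. Its *$r$-th round* consists of the events of level $r$.

**Lemma 4.2.** *Every equivalence class contains exactly one $Z$-normal trace. Prefixes of $Z$-normal traces are $Z$-normal.*

*Proof.* Levels depend only on links, so they are invariant under equivalence. Along a link $e\to f$ the level does not decrease. If $\mathrm{th}(e)>\mathrm{th}(f)$, the statements conflict and the level increases. Hence keys do not decrease along links, and a stable sort by key yields an equivalent normal trace.

Events with equal keys belong to one thread, so their order is the same throughout the class. This proves uniqueness. The last claim holds because the level of an event depends only on the prefix ending in it. ∎

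If $Z$ contains all dependent pairs, we obtain the Foata normal form [CF69]. That form is costly here, because a thread may enter a round merely by having moved in the previous one. We use instead
$$Z_\#=\{(a{:}i,\,b{:}j)\mid a\#b\},$$
where $i=j$ is allowed. The weight of a link then depends only on its statements.

### 4.2 The Instrumented Program

For a set $B\subseteq\Sigma$, write $b\#B$ if $b$ conflicts with some member of $B$.

**Definition 4.3 (Round Instrumentation).** The instrumentation $M_\#$ has a register $\mathit{cur}$, initially $0$, and two global sets $\mathit{Now},\mathit{Prev}\subseteq\Sigma$, initially empty. It prefixes a statement $b$ with the following code.

```
if b # Now:
    Prev := Now;  Now := {b}
else:
    assume id = cur ∨ (id > cur ∧ (Prev = ∅ ∨ b # Prev))
    Now := Now ∪ {b}
cur := id;  loc := target location of b
```

The global $\mathit{loc}$, initially $\ell_{\mathrm{init}}$, is never read by the code. We include it for use in invariants.

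**Theorem 4.4 (Reduction with One Register).** *The language $L_n(M_\#)$ is the set of $Z_\#$-normal traces. It is accepted by a deterministic partial automaton with at most $(n+1)4^{|\Sigma|}$ states. If $\curvearrowright$ is symmetric, then $M_\#$ is minimal.*

*Proof.* We show by induction on the length that the code accepts exactly the normal traces, and that after a normal trace $\tau$ with last round $m$:

- $\mathit{Now}$ and $\mathit{Prev}$ are the sets of statements of rounds $m$ and $m-1$;
- $\mathit{Prev}=\emptyset$ iff $m=1$;
- $\mathit{cur}$ is the thread of the last event.

For the empty trace, take $m=1$ and $\mathit{cur}=0$. Both languages are prefix-closed, so it suffices to append an event $f=b{:}j$ to a normal trace $\tau$. The result is normal iff $(\mathrm{lev}(f),j)\ge(m,\mathit{cur})$.

If $b\#\mathit{Now}$, then $\mathrm{lev}(f)=m+1$. The result is normal, and the code opens a new round.

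Otherwise $\mathrm{lev}(f)\le m$, and the result is normal iff $\mathrm{lev}(f)=m$ and $j\ge\mathit{cur}$. If $j=\mathit{cur}$, the link from the last event gives $\mathrm{lev}(f)=m$. If $j>\mathit{cur}$, thread $j$ has no event in round $m$, so no link leads from that round to $f$. In this case $\mathrm{lev}(f)=m$ iff $m=1$ or $b\#\mathit{Prev}$. These are exactly the conditions in the guard, and the updates preserve the induction hypothesis.

The state bound counts the values of $\mathit{cur}$, $\mathit{Now}$ and $\mathit{Prev}$. Minimality follows from Lemmas 3.2 and 4.2. ∎

Unlike sleep flags, this instrumentation can help already at width 1.

**Example 4.5.** In the running example $\mathcal P^\pm$ of [FKP24], a thread moves from $\ell_0$ to $\ell_1$ by `x:=x+1` and back by `x:=x-1`. Initially $x=0$, and $x\ne0$ is asserted at $\ell_1$. This program has no safe Ashcroft invariant [HMP17], and $\mathcal P^\pm_{\mathit{sleep}}$ needs width 2 [FKP24, §4.2 and §6.3].

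Write $[\psi]\in\{0,1\}$ for the truth value of $\psi$. Under $M_\#$, the following is a safe invariant of width 1:
$$\forall i.\ (i>\mathit{cur}\to pc_i=\ell_0)\ \land\ (i=\mathit{cur}\to pc_i=\mathit{loc})\ \land\ x\ge[\mathit{loc}=\ell_1]+[i<\mathit{cur}\land pc_i=\ell_1].$$
It implies $x\ge[pc_i=\ell_1]$ for all $i$, which gives safety. There are no conflicts, so only threads $j\ge\mathit{cur}$ can move, and the first two conjuncts are preserved. A step of $j=\mathit{cur}$ changes $x$ and $[\mathit{loc}=\ell_1]$ by the same amount. A step of $j>\mathit{cur}$ is an increment, after which $x\ge1$ and $x\ge1+[pc_i=\ell_1]$ for all $i\neq j$.

## 5 Minimality Beyond Symmetric Commutativity

Let $\curvearrowright$ now be an arbitrary static relation. By Lemma 3.2, it remains to discard the classes that have defects. We construct a *filter* that blocks exactly when a defect would arise.

### 5.1 Clocks and Stamps

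We use vector clocks [Fid91, Mat89], indexed by statements. For an event $f$ and a statement $c$, define
$$C_f[c]=\max\{h\mid h\preceq f,\ \mathrm{st}(h)\#c\},\qquad C^-_f[c]=\max\{h\mid h\prec f,\ \mathrm{st}(h)\#c\},$$
where $\max\emptyset=0$.

Let $\mathrm{stamp}(g)=C_g[\mathrm{st}(g)]$. Every earlier event that conflicts with $g$ is causally below $g$. So the stamp is simply the last position $h\le g$ whose statement conflicts with $\mathrm{st}(g)$, or $0$ if there is none. This has two consequences.

- **(S1)** If $\mathrm{st}(h)\#\mathrm{st}(g)$, then $h>g$ iff $h>\mathrm{stamp}(g)$.
- **(S2)** The stamps of events with the same statement do not decrease along the trace. If two such events satisfy $\mathrm{stamp}(g')<\mathrm{stamp}(g)$, then $g'\prec g$.

For the last claim, put $h=\mathrm{stamp}(g)$. Then $h>g'$ by (S1), so $g'\prec h\preceq g$.

### 5.2 Exposed Events

Fix a statement $a$, and let $a\rightsquigarrow b$. An $a$-event $e$ of $\tau$ is *exposed to $b{:}j$* if it forms a defect with the last event of $\tau\,(b{:}j)$.

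Let $e$ be the last $a$-event of its thread. Among the events of this thread from $e$ onwards, take the first occurrence of each statement. We call these events $g_1=e<g_2<\dots<g_k$ the *milestones* of $e$. The word $\mathrm{st}(g_1)\cdots\mathrm{st}(g_k)$ is the *type* of $e$. It belongs to the finite set $T_a$ of repetition-free words that begin with $a$.

**Lemma 5.1 (Exposure Test).** *Let $e$ be the last $a$-event of thread $i$ in $\tau$, with milestones $g_1,\dots,g_k$ and type $c_1\cdots c_k$. Append $f=b{:}j$, where $a\rightsquigarrow b$ and $j\ne i$. Then $e$ is not exposed to $b{:}j$ iff, for some $r$,*
$$C_f^-[c_r]>\mathrm{stamp}(g_r)\qquad\text{or}\qquad(r>1\text{ and }c_r\#b).$$

*Proof.* In the first case, $h=C^-_f[c_r]$ satisfies $e\preceq g_r\prec h\prec f$ by (S1). In the second case, $e\prec g_r\prec f$. Either way, $e$ is not exposed.

Conversely, suppose that $e$ is not exposed. Then a path of at least two links leads from $e$ to $f$. Let $x\to h$ be its first link that leaves thread $i$. We have $\mathrm{st}(x)=c_r$ for some $r$, with $g_r\le x<h$ and $\mathrm{st}(h)\#c_r$.

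If $h\ne f$, then $C^-_f[c_r]\ge h>\mathrm{stamp}(g_r)$. If $h=f$, then $c_r\#b$ and $x\ne e$. Since $e$ is the last $a$-event of its thread, $r>1$. ∎

Exposure thus depends only on the type and the stamps of the milestones. There can still be unboundedly many sequences of stamps. The next lemma lets us keep one per type.

For $a$-events $e,e'$ of $\tau$, say that $e$ *shadows* $e'$ if, in $\tau$ and in every extension of $\tau$, the event $e$ is exposed to every letter to which $e'$ is exposed. Shadowing is reflexive and transitive, and it persists when the trace grows.

**Lemma 5.2 (Shadowing).** *An $a$-event $e$ shadows an $a$-event $e'$ in each of the following cases.*

1. *$e'\prec e$.*
2. *The events $e,e'$ are the last $a$-events of two different threads in $\tau$, with milestones $g_r$ and $g'_r$. For some $m$, their types share a prefix $c_1\cdots c_m$, we have $\mathrm{stamp}(g'_r)=\mathrm{stamp}(g_r)$ for $r<m$, and $\mathrm{stamp}(g'_m)<\mathrm{stamp}(g_m)$.*

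*Proof.* Append $f=b{:}j$, where $a\rightsquigarrow b$, to an extension of $\tau$. In case 1 we have $e'\prec e\prec f$, so $e'$ is not exposed.

In case 2, (S2) gives $e'\preceq g'_m\prec g_m$. Suppose that $e$ is not exposed. We find an event causally between $e'$ and $f$.

If $j=\mathrm{th}(e)$, then $g_m$ is such an event. Otherwise, take a path of at least two links from $e$ to $f$, and let $x\to h$ be its first link that leaves the thread of $e$. If $x\ge g_m$, then $g_m\preceq x\prec f$, so $g_m$ works again.

If $x<g_m$, then $x$ lies in $\tau$ and $\mathrm{st}(x)=c_r$ for some $r<m$. We have $\mathrm{st}(h)\#c_r$ and
$$h>x\ge g_r\ge\mathrm{stamp}(g_r)=\mathrm{stamp}(g'_r).$$
By (S1), it follows that $e'\preceq g'_r\prec h\preceq f$. This gives an event strictly between $e'$ and $f$, unless $r=1$ and $h=f$. In that remaining case, $x\neq e$ would be a later $a$-event of the thread of $e$ in $\tau$, which is impossible. ∎

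### 5.3 The Filter

For the clocks, the filter uses a global integer $\mathit{time}$, a local vector $K\in\mathbb N^\Sigma$, and a global vector $W_d\in\mathbb N^\Sigma$ for each $d\in\Sigma$. For each $a\in\Sigma$, it also uses:

- a local word $\mathit{type}_a\in T_a\cup\{\varepsilon\}$ and a local vector $\mathit{own}_a\in\mathbb N^\Sigma$;
- global integers $\mathit{top}[\sigma]$ and $\mathit{count}[\sigma]$ for each $\sigma\in T_a$.

Initially all numbers are $0$ and all words are empty. A thread is *live for $a$* if it satisfies
$$\mathit{live}_a\ :\equiv\ \mathit{type}_a\ne\varepsilon\ \land\bigwedge_{\rho c\text{ prefix of }\mathit{type}_a}\mathit{own}_a[c]=\mathit{top}[\rho c].$$
Here $c$ is a statement, $\rho$ is a possibly empty word, and prefixes need not be proper.

For $\sigma\in T_a$, a statement $b$ and a vector $X$, the test of Lemma 5.1 becomes
$$\mathit{sep}(\sigma,b,X)\ :\equiv\bigvee_{\rho c\text{ prefix of }\sigma}\bigl(X[c]>\mathit{top}[\rho c]\ \lor\ (c\ne a\land c\#b)\bigr).$$

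**Definition 5.3 (Filter).** The instrumentation $M_{\max}$ prefixes a statement $b$ with the following code. Maxima are componentwise, and $X,s$ are temporaries.

```
 1  time := time + 1
 2  X := maximum of K and all W_d with d # b
 3  for each a with a ⇝ b, and each σ in T_a:
 4      assume count[σ] > [live_a ∧ type_a = σ]  →  sep(σ, b, X)
 5  for each c:  K[c] := (time if c # b, else X[c])
 6  W_b := max(W_b, K);  s := K[b]
 7  for each a with a = b, or with live_a and b not in type_a:
 8      if live_a:  count[type_a] := count[type_a] − 1
 9      type_a := (b if a = b, else type_a·b);  own_a[b] := s
10      if s > top[type_a]:
11          top[type_a] := s
12          for each σ with prefix type_a:  count[σ] := 0
13      count[type_a] := count[type_a] + 1
```

All loops range over sets fixed by the template and can be unrolled. No local variable of another thread is accessed. The filter uses $O(|\Sigma|^2)$ local and $O(|\Sigma|!)$ global integers.

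**Lemma 5.4.** *The language $L_n(M_{\max})$ is the set of maximal traces.*

*Proof.* **Clocks.** By induction, $K$ holds the clock of the thread's last event (initially zero), and $W_d$ holds the maximum of the clocks of all $d$-events. Indeed, an earlier event is causally below a new event $f=b{:}j$ iff it is at or below the last event of thread $j$, or at or below an earlier event that conflicts with $b$. Thus line 2 computes $C_f^-$, line 5 computes $C_f$, and $s=\mathrm{stamp}(f)$.

**Invariants.** Fix $a$, and say "live" for "live for $a$". Call the last $a$-event of a live thread *active*. We claim that the following hold after every accepted trace.

- **(I1)** Each $\mathit{top}[\rho c]$ is $0$ or the stamp of a $c$-event. Every thread satisfies $\mathit{own}_a[c]\le\mathit{top}[\rho c]$ for all prefixes $\rho c$ of its $\mathit{type}_a$.
- **(I2)** For a live thread, $\mathit{type}_a$ is the type of its active event, and $\mathit{own}_a$ holds the stamps of the milestones.
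- **(I3)** $\mathit{count}[\sigma]$ is the number of live threads with $\mathit{type}_a=\sigma$.
- **(I4)** Every $a$-event is shadowed by an active event.

They hold initially. If a step skips lines 8–13 for $a$, it creates neither an $a$-event nor a milestone of an active event, so they are preserved.

Otherwise, let $\sigma$ be the new type assigned in line 9. By (I1) and (S2), we have $s\ge\mathit{top}[\sigma]$ before line 10. Hence $\mathit{top}[\sigma]=s$ afterwards, and the executing thread is live with the correct type and stamps.

Values of $\mathit{top}$ never decrease, so by (I1) no other thread becomes live. Another thread ceases to be live exactly if it was live, $\mathit{top}[\sigma]$ is raised, and its type has the prefix $\sigma$. Line 12 removes exactly these threads from the counts. This proves (I1)–(I3).

For (I4), let $e$ be the active event of the executing thread after the step. If the step creates an $a$-event, that event is $e$. An event $e'$ can cease to be active in two ways.

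- The executing thread performs $a$ again. Then $e'\prec e$, and case 1 of Lemma 5.2 applies.
- The thread of $e'$ ceases to be live. Then both types have the prefix $\sigma$. At the proper prefixes of $\sigma$, the stamps of both threads equal the unchanged values of $\mathit{top}$. At $\sigma$, the stamp for $e'$ is the old value of $\mathit{top}[\sigma]$, which is less than $s$. So case 2 applies.

In both cases $e$ shadows $e'$, and (I4) follows by transitivity.

**The guard.** Let $a\rightsquigarrow b$. By (I4), some $a$-event is exposed to $b{:}j$ iff some active event is. By (I2) and Lemma 5.1, this holds iff some live thread other than $j$ has a type $\sigma$ for which $\mathit{sep}(\sigma,b,X)$ is false. By (I3), this holds iff line 4 blocks for $a$.

Appending an event does not change the causal order among earlier events. Hence the filter accepts exactly the traces without defects. ∎

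**Theorem 5.5 (Minimality for Semi-Commutativity).** *For every parameterized program and every static semi-commutativity relation, running $M_\#$ and $M_{\max}$ together gives a minimal instrumentation without synchronous statements. For $n$ threads, its language is accepted by a deterministic automaton with $2^{O(n)}$ states.*

*Proof.* By Theorem 4.4 and Lemma 5.4, the accepted traces are the maximal $Z_\#$-normal traces. Lemmas 3.2 and 4.2 give minimality.

For the state bound, retain only the following information about the filter:

- for each thread and each $a$, whether the thread is live and, if so, its type;
- for each vector $V$ among the $n$ copies of $K$ and the $W_d$, and each type $\rho c$, the bit $V[c]>\mathit{top}[\rho c]$.

These are $O(n)$ bits. We check that they determine both the guard and their own next values.

The counters are determined by (I3). The bits of a maximum are disjunctions of bits. An entry set in line 5 to the new time exceeds every value of $\mathit{top}$, so its bits are true. The test in line 10 is one of the bits, and it determines which threads cease to be live. When line 11 raises $\mathit{top}[\rho b]$ to $s$, all bits for $\rho b$ become false, because $s$ is the last position that conflicts with $b$.

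The product with the automaton of Theorem 4.4 therefore has $2^{O(n)}$ states. ∎

The filter does not depend on the choice of representatives, so it can also be combined with sleep sets. Assume, as in [FKP24], that a location has several outgoing edges only for a pair `assume e`, `assume ¬e`. For every pairwise preference order and fixed IDs, $\mathcal P_{\mathit{sleep}}$ then retains exactly one trace from each class of feasible traces under semantic commutativity [FKP24, Proposition 4.10 and §5]. Lemmas 3.2 and 5.4 give the following.

**Corollary 5.6.** *Under this branching assumption, let $\curvearrowright$ be the largest static semi-commutativity relation. For every pairwise preference order, the sleep instrumentation for the commuting pairs, combined with $M_{\max}$, is minimal for $\curvearrowright$.*

## 6 An Exact Ashcroft Invariant for a Reduction

In this section, $\curvearrowright$ is symmetric. A *control configuration* of $\mathcal P_M(n)$ consists of the locations of all threads and the values of the fresh variables. It is *reachable* if some trace in $\mathcal P(n)\cap L_n(M)$ leads to it. Program data is ignored.

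For sleep sets, these configurations cannot always be described by an Ashcroft invariant of any width [FKP24, §6.3]. We obtain width 1 from the delay relation
$$Z_>=\{(a{:}i,\,b{:}j)\mid a\#b,\ i>j\},$$
which corresponds to round-robin scheduling. Its advantage is that the first round is unconstrained, so any number of old rounds can be merged into one.

**Lemma 6.1.** *Split $\tau=R_1\cdots R_m$ into maximal factors with non-decreasing thread IDs. Then $\tau$ is $Z_>$-normal iff the following holds.*

> $(*)$ *For every $r>1$ and every thread $j$ in $R_r$, the first statement of $j$ in $R_r$ conflicts with a statement of a thread $i>j$ in $R_{r-1}$, or with a statement of a thread $i<j$ in $R_r$.*

*In that case, the factors $R_r$ are the rounds.*

*Proof.* Both conditions are prefix-closed, and they hold for traces of length at most 1. Append $f=b{:}j$ to a nonempty trace that satisfies both. Let its rounds be $R_1,\dots,R_m$, and let its last thread be $t$.

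- If $j=t$, then $\mathrm{lev}(f)=m$. The result is normal, and $(*)$ imposes nothing new.
- If $j>t$, then $\mathrm{lev}(f)\le m$, and the result is normal iff equality holds. Equality holds iff $m=1$, or $b$ conflicts with an event of $R_m$, or $b$ conflicts with an event of a thread $i>j$ in $R_{m-1}$.
- If $j<t$, the result is normal iff $\mathrm{lev}(f)=m+1$. This holds iff $b$ conflicts with an event of a thread $i>j$ in $R_m$.

In the last two cases, the condition is the new instance of $(*)$. ∎

We group the rounds into three *parts*, which may be empty. Part 2 is $R_m$, part 1 is $R_{m-1}$, and part 0 is $R_1\cdots R_{m-2}$.

The instrumentation $M_>$ has registers $\mathit{lo}_p[a]$ and $\mathit{hi}_p[a]$ for $p\in\{0,1,2\}$ and $a\in\Sigma$. They hold the least and the greatest thread that executes $a$ in part $p$, or $0$ if there is none. Let $\mathit{empty}_p$ state that all $\mathit{hi}_p[a]$ are $0$. For $p\in\{1,2\}$, define
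$$\mathit{ok}_p(b,j)\ :\equiv\ \mathit{empty}_{p-1}\ \lor\ \bigvee_{a\#b}\bigl(\mathit{hi}_{p-1}[a]>j\ \lor\ 0<\mathit{lo}_p[a]<j\bigr).$$
A statement $b$ is prefixed with the following code, where $t$ is a temporary.

```
t := maximum of all hi_2[a]
if id < t:  merge part 1 into part 0;  copy part 2 to part 1;  clear part 2
assume id = t ∨ ok_2(b, id)
if lo_2[b] = 0:  lo_2[b] := id
hi_2[b] := id
```

Merging takes minima and maxima of the nonzero entries. This code checks exactly $(*)$, and it uses no synchronous statements.

**Theorem 6.2 (Exact Invariant).** *For every program and every static symmetric relation, $M_>$ is minimal. One can compute an Ashcroft invariant $\forall j.\,\varphi$ of width 1 whose models are, for every $n\ge1$, exactly the reachable control configurations of $\mathcal P_{M_>}(n)$. Here registers range over $\{0,\dots,n\}$, as in Section 3.*

*Proof.* Minimality follows from Lemmas 3.2, 4.2 and 6.1.

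The formula $\varphi$ first states that $\mathit{lo}_p[a]=0$ iff $\mathit{hi}_p[a]=0$, and that $\mathit{empty}_p$ implies $\mathit{empty}_{p-1}$ for $p=1,2$. It further states that there are words $u_0,u_1,u_2\in\Sigma^*$ such that $u_0u_1u_2$ is a path from $\ell_{\mathrm{init}}$ to $pc_j$ and, for each $p$:

1. if $a$ occurs in $u_p$, then $\mathit{lo}_p[a]\le j\le\mathit{hi}_p[a]$;
2. if $j\in\{\mathit{lo}_p[a],\mathit{hi}_p[a]\}$, then $a$ occurs in $u_p$;
3. if $p\ge1$ and $u_p$ begins with $b$, then $\mathit{ok}_p(b,j)$.

The existence of such words depends only on $pc_j$ and on how each register compares with $0$ and with $j$. For each of these finitely many cases, it is a nonemptiness question for a regular language. So $\varphi$ can be computed as a quantifier-free formula independent of $n$.

Suppose a normal trace reaches the configuration. Let $u_p$ be the projection of part $p$ to thread $j$. Conditions 1 and 2 hold by the meaning of the registers, and condition 3 follows from $(*)$. The remaining conditions are immediate.

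Conversely, suppose $\forall j.\,\varphi$ holds. Choose words $u_p^j$ for every thread $j$, and set
$$U_p=(u_p^1{:}1)(u_p^2{:}2)\cdots(u_p^n{:}n),\qquad\tau=U_0U_1U_2.$$
Then $\tau\in\mathcal P(n)$, and $\tau$ leads to the given locations. Every nonzero register names a thread. So by conditions 1 and 2, $\mathit{lo}_p[a]$ and $\mathit{hi}_p[a]$ are the least and greatest threads that execute $a$ in $U_p$, or $0$ if there is none. In particular, the nonempty words among $U_0,U_1,U_2$ form a suffix of this list.

Suppose $U_{p-1}$ and $U_p$ are both nonempty. Condition 3, applied to the least thread of $U_p$, yields a greater thread in $U_{p-1}$. The thread ID therefore decreases at their boundary, and the nonempty $U_p$ are exactly the factors of Lemma 6.1. Condition 3 now gives $(*)$. Hence $\tau$ is accepted and produces the given register values.

Finally, the reachable control configurations include the initial one and are closed under steps. So the formula is inductive. ∎

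## 7 Lower Bounds

All automata in this section may be nondeterministic. The relations we use are the semantic relations of actual programs. To see this, give each conflicting pair its own global variable.

- For a conflict in both directions, one statement writes $0$ and the other writes $1$.
- For $a\rightsquigarrow b$, the statement $a$ havocs the variable and $b$ writes $0$.
- For $a\#a$, the statement writes the value of a local variable.

No statement blocks, so $F(n)=\mathcal P(n)$. A *loop template* has one location with a self-loop for each statement. For such a template, $\mathcal P(n)=\Sigma_n^*$. For a set $A$ of threads, $a{:}A$ denotes the letters $a{:}i$ with $i\in A$, in increasing order.

### 7.1 Arbitrary Representatives

**Theorem 7.1 (Optimality).**

1. *There is a program with a symmetric relation for which every automaton selecting a minimal reduction has at least $n$ states.*
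2. *There is a program with a static semi-commutativity relation for which every such automaton has at least $2^{n-1}-1$ states.*

*Proof.* (1) Take the loop template with one statement $a$ that commutes with itself. Suppose the automaton has fewer than $n$ states. Each trace $(a{:}i)^n$ is alone in its class, so it has an accepting run, and this run repeats a state $q_i$.

Two threads $i\ne j$ have $q_i=q_j$. This state lies on an accepting run and carries nonempty loops $x\in(a{:}i)^*$ and $y\in(a{:}j)^*$. So two traces $uxyv$ and $uyxv$ are accepted. They are distinct and equivalent, which contradicts minimality.

(2) Take the loop template over $p,u,a,v,q$. The pairs $\{p,u\}$, $\{u,v\}$ and $\{v,q\}$ conflict in both directions. We have $p\rightsquigarrow a$ and $a\rightsquigarrow q$, and all other pairs commute. For nonempty $A\subseteq[n-1]$, let
$$\tau_A=(p{:}n)\,(u{:}A)\,(a{:}A)\,(v{:}A)\,(q{:}n).$$
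This trace is maximal, because $p{:}n\prec u{:}i\prec a{:}i\prec v{:}i\prec q{:}n$ for each $i\in A$. So an equivalent trace is accepted. It begins with $p{:}n$, ends with $q{:}n$, and has all $u$'s before all $v$'s. Write it as $x_Ay_A$, cutting after the last $u$, and fix an accepting run.

Suppose the runs for $A\ne B$ have the same state at the cut, and assume without loss of generality that $i\in A\setminus B$. Then $x_Ay_B$ and $x_By_A$ are both accepted.

If $a{:}i$ lies in $x_A$, then in $x_Ay_B$ its only outgoing link leads to $q{:}n$. If it lies in $y_A$, then in $x_By_A$ its only incoming link comes from $p{:}n$. In either case an accepted trace has a defect, contrary to Lemma 3.2. ∎

### 7.2 Lexicographical Representatives

Let the relation be symmetric, and fix a total order on letters. We use the criterion of Anisimov and Knuth [AK79]: a trace is lexicographically least in its class iff it has no factor $\alpha w\beta$, for letters $\beta<\alpha$, in which $\beta$ is independent of all letters of $\alpha w$.

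**Theorem 7.2 (Cost of Lexicographical Reductions).**

1. *For the first program of Section 2, every automaton selecting the lexicographical reduction for the thread order has at least $2^{n-1}$ states.*
2. *There is a program with four statements such that, for every total order on $\Sigma_n$, every automaton selecting the lexicographical reduction has $2^{\Omega(\sqrt n)}$ states.*

*Proof.* We use the standard fooling-set argument. In each case we give a set $H$ and words $x_A,y_A$ for $A\subseteq H$, such that $x_Ay_B$ lies in $\mathcal P(n)$ and is lexicographically least iff $B\subseteq A$. For $A\ne B$, one of $x_Ay_B$ and $x_By_A$ must be rejected. So accepting runs of the words $x_Ay_A$ pass through $2^{|H|}$ distinct states at the cut.

(1) Let $H=[n-1]$. In $x_A$, the statement $a$ is executed first by the threads of $H\setminus A$, then by $n$, and then by the threads of $A$ in decreasing order. Let $y_B=c{:}B$.

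Adjacent letters of $x_A$ are dependent, so no forbidden factor ends in $x_A$. If $j\in B\cap A$, all letters between $a{:}j$ and $c{:}j$ belong to smaller threads, so none ends in $c{:}j$. If $j\in B\setminus A$, the factor from $a{:}n$ to $c{:}j$ is forbidden.

(2) Take the loop template over $a,\bar a,b,\bar b$, where the only conflicts are $a\#\bar a$ and $b\#\bar b$. Write $\bar c$ for the conflict partner of $c$.

Assign to each thread the interval from its least to its greatest letter. Repeatedly pick the remaining interval with the least right end, and remove all intervals that contain this end. This yields $k\ge\sqrt n$ intervals that are either pairwise disjoint or share a letter.

*Disjoint intervals.* Rename these threads $1,\dots,k$ in the order of their intervals, and let $H=[k-1]$. Let $x_A$ list the pairs $(a{:}i)(\bar a{:}i)$ for $i\in A\cup\{k\}$ in decreasing order, and let $y_B=b{:}B$.

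Adjacent letters of $x_A$ are again dependent. If $j\in B\cap A$, all letters between $\bar a{:}j$ and $b{:}j$ are smaller than $b{:}j$. If $j\in B\setminus A$, the factor from $a{:}k$ to $b{:}j$ is forbidden.

*A common letter $z$.* Discard the thread of $z$. Each of the at least $k-1$ remaining threads $i$ has letters on both sides of $z$. Hence it satisfies $c{:}i<z<d{:}i$ for some $c,d$ from different conflict pairs. There are eight choices for $(c,d)$, so at least $(k-1)/8$ threads share one.

Among these threads, let $h$ have the greatest letter $d{:}h$, and let $H$ contain the others. Set
$$x_A=(d{:}h)(\bar c{:}h)(c{:}A),\qquad y_B=d{:}B,$$
where the lists increase in the given order on letters.

No forbidden factor ends in $x_A$. If $j\in B\cap A$, all letters between $c{:}j$ and $d{:}j$ are smaller than $d{:}j$. If $j\in B\setminus A$, the factor from $d{:}h$ to $d{:}j$ is forbidden. ∎

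Over a finite alphabet, the lexicographical representatives of a regular language closed under equivalence form a regular language. The conclusion of [FKP24] asks whether this extends to automata over infinite alphabets. Consider *register automata over $(\mathbb Q,<)$*. They read words over $\Sigma\times\mathbb Q$, using finite control and finitely many registers that can be compared with each other and with the input ID [KF94, BKL14].

**Corollary 7.3 (Register Automata).** *Consider static symmetric relations.*

1. *If a language closed under equivalence is recognized by a register automaton over $(\mathbb Q,<)$, then some minimal reduction of it is recognized with one more register. Determinism is preserved.*
2. *For the relation of Theorem 7.2(2) and any total order on $\Sigma\times\mathbb Q$, no such automaton recognizes the lexicographically least traces. This holds even for nondeterministic automata that can guess register values.*

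*Proof.* For (1), take the product with $M_\#$. Its proof uses only the order on IDs and an initial value of $\mathit{cur}$ that is treated as smaller than all of them.

For (2), restrict the input to $n$ fixed IDs. Identify two configurations if they have the same control state and their registers have the same order type relative to each other and to these IDs. Such configurations are related by an automorphism of $(\mathbb Q,<)$ that fixes the IDs, so the quotient accepts the same words. The quotient has polynomially many states in $n$, contrary to Theorem 7.2. ∎

The order on IDs cannot be dropped in (1). If $a$ commutes with itself, a language invariant under all permutations of IDs contains both or neither of the equivalent traces $(a{:}1)(a{:}2)$ and $(a{:}2)(a{:}1)$.

## 8 Related Work

### 8.1 Commutativity in Verification

The closest work is [FKP24]. We take from it the program model, the idea of representing a family of reductions by an instrumentation, and the guarantees that such an instrumentation should provide. It builds on sleep sets [God96], on reductions for a fixed number of threads [FV20, FKP22], and on thread-modular proofs [HMP17]. The semi-commutative reductions of [FV20] are also based on sleep sets and need not be minimal. Monotonic partial order reduction [KWG09] gives an optimal symbolic encoding for symmetric independence and a fixed number of threads, by tracking dependence chains between threads.

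More recently, Enea, Farzan and Klumpp [EFK26] studied reductions of parameterized programs that are specified by atomic blocks and rendezvous points. Their question is whether a given reduction is sound. Other recent work extends reduction arguments to structured programs [GEQ26] and to concurrent objects [NEK26]. Our concern is to construct minimal reductions for arbitrary templates and to determine their cost.

### 8.2 Normal Forms and Causality

Definition 4.1 is a weighted version of the Foata normal form [CF69], which Maarand and Uustalu [MU17] use to generate representative executions. Round-robin schedules are familiar from context-bounded analysis [LR09, LMP10], and a lockstep preference for a fixed number of threads appears in [FKP22]. What we add is the choice of weights that removes per-thread memory, and the exact invariant.

Vector clocks are due to Fidge and Mattern [Fid91, Mat89]. Indexing them by shared objects instead of threads is also known [ZG19]. The additional ingredient in our filter is Lemma 5.2, which allows a universal condition on unboundedly many events to be checked with boundedly many counters.

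## 9 Conclusion and Future Work

For static commutativity and ordered thread IDs, minimal reductions of parameterized programs can be expressed without broadcast. One register and finite global state suffice in the symmetric case. Semi-commutativity also admits minimal instrumentations, but in the worst case these require a number of bits linear in the number of threads.

Our results are theoretical, and we have not evaluated them with a verifier. Different representatives can require different proofs, so an invariant for $\mathcal P_{\mathit{sleep}}$ need not carry over to our broadcast-free instrumentations. We leave open whether the factorial number of counters in the filter can be reduced, and under which conditions contextual commutativity admits minimal instrumentations.
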